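# Limits to rooting a population tree from common SNP allele frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Waaij, Li and Wiuf introduced two statistics, $\widehat V$ and $\widehat S$, that root a population tree without an outgroup, and applied them to SNPs that pass a minor allele frequency filter. We study what any method can achieve after such a filter, for independent SNPs under Wright–Fisher drift of small order $\varepsilon$.

If the ancestral population is at neutral equilibrium and the alleles are unpolarised, then every method needs a number of SNPs exponential in $1/\varepsilon$. The bound is explicit and allows for finite samples. When the unrooted tree and its edge lengths are known and population frequencies are observed, we find the exact exponent for identifying the root edge, on every tree.

For population frequencies pooled with equal weights, we also show that the filter turns $\widehat V$, to first order, into a combination of the rooted and the unrooted covariance matrix. The rooted part vanishes at equilibrium. For regular ancestral spectra that differ from equilibrium on the retained range, a corrected statistic separates two roots with order $1/\varepsilon$ SNPs.

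## 1 Introduction

Suppose that allele frequencies $X^k=(X^k_1,\dots,X^k_m)^\top$, $k=1,\dots,n$, are recorded at $n$ SNPs in $m$ populations related by a tree. The centred covariance matrix $\widehat W$ of Pickrell and Pritchard (2012) estimates the unrooted tree, and the root is usually supplied by an outgroup. Van Waaij, Li and Wiuf (2022) showed how to dispense with the outgroup. With $\bar X^k$ the average of $X^k$ and $E$ the matrix of ones, they put

$$\widehat V=\frac1n\sum_{k=1}^n\Big(X^k(X^k)^\top-(\bar X^k)^2E\Big).$$

They proved that the expectation of $\widehat V$ determines the root, and that its error is $O(n^{-1/2})$. Hence, if the drift on the edges is of order $\varepsilon$, then $O(\varepsilon^{-2})$ SNPs are enough. Their second statistic, $\widehat S$, estimates the covariance matrix of $X^k$ from differences between pairs of SNPs. With either statistic, they place the root at the bipartition of the populations with the smallest average entry between the two groups. We call this the *rooting rule*.

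Their data analysis, like many others, keeps only SNPs with minor allele frequency above 5%. Their theorems do not cover this step, because selecting SNPs on present-day frequencies changes the distribution of the increments along the tree. We ask how far the results extend to filtered data, if the statistic may be changed at will.

For an ancestral population at neutral equilibrium, no polynomial guarantee extends. A bounded number of SNPs still estimates the unrooted tree up to scale, but the root requires exponentially many (Theorem 2). The exponent is the value of a minimisation problem involving the rooted and unrooted covariance matrices (Theorem 3). We then determine what $\widehat V$ estimates after the filter (Theorem 5). It follows that the rooting rule can be inconsistent, and that it can be repaired when the ancestral spectrum differs from equilibrium on the retained range.

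Several earlier results are close. RoyChoudhury (2013) proved identifiability of the rooted tree in a coalescent model of drift. Zhai and Bouchard-Côté (2016) root population trees by using the fact that fixation makes drift irreversible. Our exponent measures how much of that irreversibility survives the filter. The reversibility of the diffusion before fixation is classical (Kimura, 1955; Nagasawa and Maruyama, 1979), as is the principle that a reversible model hides the root (Felsenstein, 1981). Lemma 1 only combines these two facts. Chen et al. (2007) found a related invariance of the joint spectrum under an equilibrium ancestor, and Bhatia et al. (2013) document how the choice of SNPs affects estimates of drift. Hellinger bounds for other genealogical problems appear in Fischer and Steel (2009) and Kim et al. (2015). We know of no earlier superpolynomial lower bound for rooting a tree with short edges in a drift model where the root is identifiable.

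**Notation.** Let $e=(1,\dots,1)^\top$, $E=ee^\top$ and $\Pi=I-E/m$. The Moore–Penrose inverse of a matrix $H$ is $H^+$, the Frobenius norm is $\|H\|_F$, and TV is total variation distance. Constants $C$ may change between lines and may depend on the fixed parameters, but not on $\varepsilon$ or $n$. We write $f_1\approx f_2$ if $\varepsilon^C\le f_1/f_2\le\varepsilon^{-C}$ for all small $\varepsilon$.

## 2 Drift and the frequency filter

Let $T$ be a finite tree with leaves $1,\dots,m$, $m\ge2$, and positive edge lengths. We regard it as a metric space with distance $d$, and write $[r,s]$ for the path from $r$ to $s$. A *root* is any point $r$ of $T$ other than a leaf. Let

$$\Sigma^r_{ij}=\tfrac12\big(d(r,i)+d(r,j)-d(i,j)\big) \tag{1}$$

be the length of $[r,i]\cap[r,j]$, and put

$$V^r=\Sigma^r-m^{-2}E\Sigma^rE,\qquad W=\Pi\Sigma^r\Pi .$$

The matrix $\Sigma^r$ is positive definite, and $W$ does not depend on $r$.

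Given the root frequency $X_r=y$, the frequency evolves away from $r$ as the Wright–Fisher diffusion

$$dX=\sqrt{\varepsilon X(1-X)}\,dB,$$

absorbed at 0 and 1, with independent Brownian motions on different branches. A segment of length $\ell$ thus carries drift $\varepsilon\ell$. We write $\mathbb P_y$ and $\mathbb E_y$ for this process and $X$ for the vector of leaf frequencies.

The ancestral spectrum is the measure

$$g(y)\,\nu(dy),\qquad \nu(dy)=\frac{dy}{y(1-y)},\qquad 0<y<1,$$

where $g$ is always assumed positive, bounded and continuous on $(0,1)$. At neutral equilibrium, the derived allele has a spectrum proportional to $1/y$. If the alleles are labelled at random, this becomes $1/y+1/(1-y)$. So **unpolarised data from an equilibrium ancestor correspond to $g=1$.**

Fix positive weights $w_i$ with sum one. We sample $w_iN$ chromosomes binomially from population $i$ and observe the sample frequencies $\widetilde X$. The case $N=\infty$ means $\widetilde X=X$. For a threshold $0<a<1/2$, a SNP is retained on the event

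$$F=\{a<\bar X<1-a\},\qquad \bar X=w^\top\widetilde X .$$

Put $Q_r=\int\mathbb P_y\,g(y)\nu(dy)$ and $Z_r=Q_r(F)$. By Markov's inequality,

$$\mathbb P_y(F)\le 2y(1-y)/a,\qquad\text{so}\qquad Z_r\le (2/a)\sup g. \tag{2}$$

The data are $n$ independent draws from $P_r$, the law of $\widetilde X$ under $Q_r(\,\cdot\cap F)/Z_r$. Multiplying $g$ by a constant does not change $P_r$.

**Lemma 1.** *Let $g=1$ and let $r,s$ be roots. As measures for the frequencies at $r$, at $s$, at the vertices and in the samples,*

$$Q_r=M+\Delta_{rs},\qquad Q_s=M+\Delta_{sr},$$

*where $M$ is concentrated on $\{X_r,X_s\in(0,1)\}$, and $\Delta_{rs}$ is the restriction of $Q_r$ to $\{X_s\in\{0,1\}\}$.*

*Proof.* After drift $t$, the transition density on $(0,1)$ is (Kimura, 1955)

$$p_t(y,z)=y(1-y)\exp(-t)\,k_t(y,z),\qquad k_t(y,z)=\sum_{j\ge0}\exp\big(-\tfrac12j(j+3)t\big)\varphi_j(y)\varphi_j(z), \tag{3}$$

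where the $\varphi_j$ are the orthonormal polynomials for the weight $z(1-z)$ on $[0,1]$. Hence $\nu(dy)p_t(y,z)dz$ is symmetric on $(0,1)^2$. If $X_r,X_s\in(0,1)$, then all frequencies on $[r,s]$ lie in $(0,1)$, and the transitions on this path can be reversed one at a time. All other segments have the same direction under both roots. ∎

In particular, for $g=1$ and a measurable set $G$ of values of $X$,

$$Q_r(G)=M(G)\le Q_s(G)\quad\text{if }s\in[r,i]\text{ for a leaf }i\text{ with }0<x_i<1\text{ on }G. \tag{4}$$

So $Q_r(G)$ does not depend on $r$ when $G\subseteq(0,1)^m$. Information about the root comes from SNPs that are common enough to pass the filter and yet are fixed in some population.

## 3 A lower bound for all statistics

Let $\rho(r)$ be the largest eigenvalue of the matrix $(\sqrt{w_iw_j}\,\Sigma^r_{ij})$. It is at most the trace $\sum_iw_id(r,i)$, which is the mean distance from the root to the leaves.

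**Theorem 2.** *Let $r,s$ be roots and $N\le\infty$. Put*

$$h=\varepsilon\max\{\rho(r),\rho(s)\}+\frac1N,\qquad \kappa=\frac{2a}{h},\qquad \beta=\frac{\varepsilon\,d(r,s)}{a}\cdot\frac{\kappa(\kappa-1)}{\exp(\kappa-1)-1},$$

*and assume $h\le a\le1/10$.*

*(i) If $g=1$, then $\mathrm{TV}(P_r^{\otimes n},P_s^{\otimes n})\le n\beta$.*

*(ii) If $g\ge1$ and $\sqrt g$ is $L$-Lipschitz, then*

$$\mathrm{TV}(P_r^{\otimes n},P_s^{\otimes n})^2\le n\big(L^2\varepsilon\,d(r,s)+2\beta\sup g\big).$$

The proof is in Section 7.1, where we also indicate the effect of new mutations.

By (i), a method that must choose between two equally likely roots succeeds with probability at most $(1+n\beta)/2$. This holds even if it knows the unrooted tree, its edge lengths and the ancestral spectrum. Sampling enters only through the total sample size $N$. Part (ii) shows that the obstruction weakens gradually as the spectrum moves away from equilibrium.

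## 4 The exact exponent

For a set $R$ of roots, let $n^*(r,R)$ be the least $n$ for which some test of $r$ against $R$ errs with probability at most $1/3$ under $r$ and under every root in $R$. The test may use all parameters other than the root.

Let $\theta(y)=2\arcsin\sqrt y$ be the classical angular transformation (see Cavalli-Sforza and Edwards, 1967), applied to vectors coordinatewise. Let $r\ne s$ be roots on the same closed edge. This edge splits the leaves into a set $A$ on the side of $r$ and a set $B$ on the side of $s$. With $\Sigma^s_A$ the principal submatrix on $A$, define

$$J(x)=\tfrac12\,\theta(x)^\top W^+\theta(x),\qquad J^s_A(x)=\tfrac12\,\theta(x_A)^\top(\Sigma^s_A)^{-1}\theta(x_A),$$

$$F_A=\{x\in[0,1]^m: x_B=0,\ a<w^\top x<1-a\}.$$

Define $J_B^r$ and $F_B$ symmetrically. With $\inf\emptyset=\infty$, put

$$c(r,s)=\min\Big\{\inf_{F_A}\,(2J_A^s-J),\ \inf_{F_B}\,(2J_B^r-J)\Big\}. \tag{5}$$

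Finally, let $R(r,s)$ be the set of roots $u$ with $s\in[r,u]$, that is, the roots at or beyond $s$.

**Theorem 3.** *Let $g=1$, $N=\infty$ and $0<a<1/2$. For distinct roots $r,s$ on the same closed edge, $0<c(r,s)<\infty$, and as $\varepsilon\to0$,*

$$n^*(r,\{s\})\approx n^*(r,R(r,s))\approx\exp\big(c(r,s)/\varepsilon\big).$$

The proof is in Section 7.2. In (5), $J^s_A(x)$ is the cost of producing $x$ with the allele already lost at $s$, and this is the signal. The term $J(x)$ is the cost of producing $x$ in any way, and this determines the noise.

The theorem also gives the number of SNPs needed for the rooted topology.

**Corollary 4.** *Let $g=1$ and $N=\infty$, and let $m\ge3$. Suppose $r$ lies in the interior of an edge, and let $R$ consist of all roots outside that interior. Then*

$$n^*(r,R)\approx\exp\big(\max_s c(r,s)/\varepsilon\big),$$

*where $s$ runs over the endpoints of the edge that are not leaves.*

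*Proof.* The set $R$ is the union of the one or two sets $R(r,s)$, which gives the lower bound. The tests of Section 7.2 reach error $1/6$ at the cost of a constant factor. Accept $r$ if each of them does. ∎

## 5 The bias of $\widehat V$ and a corrected statistic

In this section, $N=\infty$ and $w=e/m$. Put $U^k=X^k-\bar X^ke$. For $\psi\in C^1[a,1-a]$, define

$$\widehat V_\psi=\frac1n\sum_{k=1}^n\Big(\psi'(\bar X^k)\,U^k(U^k)^\top+\psi(\bar X^k)\big(U^ke^\top+e(U^k)^\top\big)\Big).$$

The choice $\psi(x)=x$ gives $\widehat V$. Recall also that $\widehat W=\frac1n\sum_kU^k(U^k)^\top$.

**Theorem 5.** *Let $N=\infty$, $w=e/m$ and $Z=\int_a^{1-a}g\,d\nu$. Under $P_r$, as $\varepsilon\to0$,*

$$\mathbb E\widehat V_\psi=\frac\varepsilon Z\Big(V^r\int_a^{1-a}g\psi'\,dy-(V^r-W)\,\big[g\psi\big]_a^{1-a}\Big)+o(\varepsilon),$$

$$\mathbb E\widehat W=\frac\varepsilon Z\,W\int_a^{1-a}g\,dy+o(\varepsilon).$$

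*Moreover, $\mathbb E\|\widehat V_\psi-\mathbb E\widehat V_\psi\|_F^2\le C\varepsilon/n$ and $\mathbb E\|\widehat W-\mathbb E\widehat W\|_F^2\le C\varepsilon^2/n$ for small $\varepsilon$.*

The proof is in Section 7.3. Thus $\widehat W$ estimates $W$ up to scale, to any fixed accuracy, from a number of SNPs that stays bounded as $\varepsilon\to0$. In contrast, $\mathbb E\widehat V$ is to first order a positive multiple of

$$\gamma V^r+(1-\gamma)W,\qquad \gamma=1-\frac{(1-a)g(1-a)-a\,g(a)}{\int_a^{1-a}g\,dy}. \tag{6}$$

If $g=1$, then $\gamma=0$ for every threshold $a$, and (6) does not involve the root. For derived allele frequencies at equilibrium, $g(y)=1-y$ and $\gamma=1$. Polarising the alleles therefore removes the first-order bias, but this is usually done with an outgroup.

**Corollary 6.** *Let $N=\infty$ and $w=e/m$. If $\gamma\ne1$, there is a rooted tree with three leaves on which, for all small $\varepsilon$, the rooting rule applied to $\widehat V$ selects a wrong edge with probability tending to one as $n\to\infty$. If $g(y)=g(1-y)$, then $\gamma<1$, and the conclusion also holds for $\widehat S$.*

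*Proof.* Take pendant edges of lengths $\ell_2<\ell_1<\ell_3$, and put $r$ on edge 1 at distance $\delta$ from the centre. Let the score of leaf $i$ be the average of the two off-diagonal entries in row $i$ of (6). We have $\Sigma^r_{12}=\Sigma^r_{13}=0$ and $\Sigma^r_{23}=\delta$. The rows of $W$ sum to zero, and $W_{ii}=\ell_i/3+(\ell_1+\ell_2+\ell_3)/9$. Hence, for $j=2,3$,

$$\text{score}(j)-\text{score}(1)=\gamma\delta/2-(1-\gamma)(\ell_j-\ell_1)/6 .$$

For small $\delta$, this is negative for one value of $j$. Theorem 5 and the law of large numbers give the first claim.

If $g$ is symmetric, the numerator in (6) is $(1-2a)g(a)>0$. Also, $P_r$ has mean $e/2$. So the limit of $\widehat S$, which is the covariance matrix of $P_r$, differs from $\mathbb E\widehat V$ by a multiple of $E$. This shifts all scores equally. ∎

The bias in Theorem 5 is a boundary term, and it disappears if $\psi$ vanishes at $a$ and $1-a$.

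**Corollary 7.** *Let $N=\infty$ and $w=e/m$, and suppose $g$ is not constant on $[a,1-a]$. There is an integer $j\ge1$, depending only on $g$ and $a$, such that $\psi(x)=\sin\big(j\pi(x-a)/(1-2a)\big)$ satisfies*

$$\widehat V_\psi/\operatorname{tr}\widehat V_\psi\to V^r/\operatorname{tr}V^r\quad\text{in probability, as }\varepsilon\to0\text{ and }n\varepsilon\to\infty .$$

*If in addition $g$ is Lipschitz and bounded away from zero, and $a\le1/10$, then $n^*(r,\{s\})$ is of exact order $1/\varepsilon$ for all roots $r\ne s$.*

*Proof.* The derivatives of these sine functions, together with the constants, form an orthogonal basis of $L^2[a,1-a]$. So $\int g\psi'\ne0$ for some $j$. As $\operatorname{tr}V^r=\operatorname{tr}W>0$, Theorem 5 gives the convergence.

Next, $V^r_{ii}-V^r_{ll}=d(r,i)-d(r,l)$. Choosing leaves with $r,s\in[i,l]$ shows that $V^r\ne V^s$. Chebyshev's inequality then gives $n^*\le C/\varepsilon$. The reverse inequality follows from Theorem 2(ii) after rescaling $g$, since $\beta$ is exponentially small. ∎

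## 6 Numerical examples

**Example 8.** Join a central vertex to three vertices, each carrying two leaves. Let all nine edges have length one, and let $\varepsilon=0.004$, $g=1$ and $a=0.05$. Sample 100 diploid individuals per population, so $N=1200$. Let $r$ and $s$ be the midpoints of two different inner edges, so the rooted topologies differ.

The matrix $\Sigma^r$ has two diagonal blocks, with row sums 2 and 5. Hence $\rho(r)=\rho(s)=5/6$, $h=1/240$, $\kappa=24$ and $\beta<4.54\cdot10^{-9}$. With $n=4{,}391{,}887$ independent SNPs, no method chooses correctly between the two equally likely roots with probability above $0.51$.

The values of $m$, $a$ and $n$, and approximately $N$, are those of the data analysis in van Waaij et al. (2022). The drift between their continental populations is much larger, so the example does not cast doubt on the root they report. It concerns the same design applied to closely related populations.

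**Example 9.** Let $m=2$, $d(1,2)=1$, $w=e/2$ and $a<1/4$. Let $r$ and $s$ be at distances $\sigma<\sigma'$ from leaf 1. Then (5) becomes

$$c(r,s)=4\arcsin^2\!\sqrt{2a}\;\Big(\frac1{\max\{\sigma',1-\sigma\}}-\frac12\Big).$$

Taking $\sigma=1/4$ and $\sigma'=3/4$ amounts to asking which population has drifted three times as much as the other. For $a=0.05$, the exponent is about $0.345$. At $\varepsilon=0.01$, the exponential factor in Theorem 3 is about $10^{15}$.

## 7 Proofs

### 7.1 Proof of Theorem 2

Until the last step, take $g=1$.

*Step 1: a tail bound.* Distance to a fixed point is convex along any path in a tree. By (1), each entry of $\Sigma^u$ is therefore convex in $u\in[r,s]$. The entries are non-negative, so $\rho(u)$ is a maximum of quadratic forms over non-negative unit vectors, and is convex too. Hence $\varepsilon\rho(u)+1/N\le h$ on $[r,s]$.

Put $\lambda=(\kappa-1)/a$ and $\Lambda=\lambda/(1-\lambda h/2)=\kappa(\kappa-1)/a$. Lemma 12 and Markov's inequality give, for every root $u\in[r,s]$,

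$$\mathbb P_y(\bar X>a)\le\frac{\exp(\Lambda y)-1}{\exp(\kappa-1)-1}. \tag{7}$$

*Step 2: $Z_r,Z_s\ge1$.* Given $X_r=y$, the covariance of $X_i$ and $X_j$ is $y(1-y)(1-\exp(-\varepsilon\Sigma^r_{ij}))$. Sampling adds at most $y(1-y)/N$ to the variance of $\bar X$. As $w^\top\Sigma^rw\le\rho(r)$, this variance is at most $hy(1-y)$. From $1_F\ge4(\bar X-a)(1-a-\bar X)$ we get

$$\mathbb P_y(F)\ge4(1-h)y(1-y)-4a(1-a).$$

Integrating over $[1/4,3/4]$ against $\nu$ gives

$$Z_r\ge2(1-h)-8a(1-a)\log3\ge1.8-0.72\log3>1.$$

The same holds for $Z_s$.

*Step 3: $\Delta_{rs}(F),\Delta_{sr}(F)\le\beta$.* Subdivide $[r,s]$ by points $r=u_0,\dots,u_K=s$ that include all vertices on the path, and let $t_j=\varepsilon d(u_j,u_{j+1})$. If $X_s=0$, then for some $j$ we have $X_{u_j}\in(0,1)$ and $X_{u_{j+1}}=0$. By Lemma 1,

$$Q_r(X_s=0,\,F)\le\sum_jQ_{u_j}(X_{u_{j+1}}=0,\ \bar X>a).$$

Root the tree at $u_j$. On $\{X_{u_{j+1}}=0\}$, the pooled frequency equals the contribution of the leaves that are not beyond $u_{j+1}$. Given $X_{u_j}$, this contribution is independent of $X_{u_{j+1}}$, and it never exceeds $\bar X$. Let $p_t(y,0)$ be the probability of loss within drift $t$. By (7), the $j$th term is at most

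$$\frac1{\exp(\kappa-1)-1}\int_0^1p_{t_j}(y,0)\,\frac{\exp(\Lambda y)-1}{y(1-y)}\,dy .$$

We have $p_t(y,0)\le\exp(-2y/t)$ by Lemma 12, and $p_t(y,0)\le1-y$ by the martingale property. On $(0,1/2]$, the fraction in the integrand is bounded and tends to $\Lambda$ at zero. This range therefore contributes at most $\Lambda t/2+o(t)$ to the integral as $t\to0$. On $(1/2,1)$, we have $p_t(y,0)\le\sqrt{1-y}\,\exp(-1/(2t))$, and the contribution is $o(t)$.

Since $\sum_jt_j=\varepsilon d(r,s)$, refining the subdivision gives $Q_r(X_s=0,F)\le\beta/2$. Exchanging the alleles gives the same bound for $X_s=1$. The argument is symmetric in $r$ and $s$.

*Step 4: conclusion.* Assume without loss of generality that $Z_r\ge Z_s$. By Lemma 1, both conditional laws dominate $M(\,\cdot\cap F)/Z_r$. Thus

$$\mathrm{TV}(P_r,P_s)\le1-M(F)/Z_r=\Delta_{rs}(F)/Z_r\le\beta ,$$

and (i) follows by subadditivity over the $n$ SNPs.

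For general $g$, the two measures are $g(X_r)(M+\Delta_{rs})$ and $g(X_s)(M+\Delta_{sr})$. Their restrictions to $F$ have mass at least one. As $M$, $\Delta_{rs}$ and $\Delta_{sr}$ are mutually singular, the integral in Lemma 10 is at most

$$L^2\!\int(X_r-X_s)^2dM+2\beta\sup g.$$

Finally, $\int(X_r-X_s)^2dM\le\int\mathbb E_y(X_s-y)^2\,\nu(dy)\le\varepsilon d(r,s)$. Discarding the unobserved frequencies cannot increase total variation distance, so (ii) follows. ∎

*Remark.* New mutations change only the prefactor in (i). Suppose that at each point $u$, new SNPs enter at frequency $z$, and also at frequency $1-z$, each at rate $\zeta(u)/(2z)$ per unit of drift. The matrix of shared path lengths for the subtree below $u$ is entrywise at most the corresponding submatrix for the whole tree. So Lemma 12 gives (7) for these SNPs too. In the limit $z\to0$, they add a mass of at most $\varepsilon\Lambda\int_T\zeta\,/(\exp(\kappa-1)-1)$ on $F$. Step 4 then gives (i) with $d(r,s)$ replaced by $d(r,s)+\int_T\zeta$.

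### 7.2 Proof of Theorem 3

Regard $F$ as a subset of $[0,1]^m$. By Lemma 11, $0\le J\le J_A^s$ on $F_A$, because a function that vanishes at $s$ can be extended by zero towards $B$. Hence $2J^s_A-J\ge J_A^s$, which is bounded away from zero on $F_A$. The same applies to $B$. One of $A,B$ has weight at least $1/2>a$, so one of $F_A,F_B$ is non-empty. Thus $0<c(r,s)<\infty$. Write $c=c(r,s)$.

*Densities.* Let $\omega=\delta_0+\text{Leb}+\delta_1$ on $[0,1]$. By Lemma 14, the densities of $X$ under $Q_r$ and $Q_s$ with respect to $\omega^m$ satisfy

$$q_r(x)\approx q_s(x)\approx\exp(-J(x)/\varepsilon),\quad\text{uniformly on }F. \tag{8}$$

Let $f_A$ be the density of $X$ under the restriction of $Q_r$ to $\{X_s=0\}$. It vanishes unless $x_B=0$. Cut the tree at $s$ and keep the side containing $A$, so that $s$ becomes a leaf. Then $f_A(x)$ is the leaf density of this smaller tree at $(x_A,0)$. Lemmas 14 and 11 give

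$$f_A(x)\approx\exp(-J_A^s(x)/\varepsilon),\quad\text{uniformly on }F_A. \tag{9}$$

Define $f_B$ in the same way from $Q_s$ and $\{X_r=0\}$. It satisfies the analogue of (9). By Lemma 1 and the symmetry between the alleles,

$$q_r(x)-q_s(x)=f_A(x)+f_A(e-x)-f_B(x)-f_B(e-x). \tag{10}$$

Let $G_0=F\cap(0,1)^m$. By (4), $z_0=Q_u(G_0)$ is the same for all roots $u$, and by (2), $z_0\le Z_u\le2/a$. As $W^+e=0$, we have $J=O(\varepsilon^2)$ within distance $\varepsilon$ of $e/2$. Hence $z_0\approx1$ by (8).

*Lower bound.* From (8)–(10),

$$\int_F(\sqrt{q_r}-\sqrt{q_s})^2d\omega^m\le\int_F\frac{(q_r-q_s)^2}{q_r}\,d\omega^m\le8\int_F\frac{f_A^2+f_B^2}{q_r}\,d\omega^m\le\varepsilon^{-C}\exp(-c/\varepsilon).$$

A test with both errors at most $1/3$ requires total variation distance at least $1/3$. Lemma 10 therefore gives $n^*(r,\{s\})\ge\varepsilon^C\exp(c/\varepsilon)$.

*Upper bound.* Suppose first that the minimum in (5) comes from $A$. Let $x^*$ minimise $2J_A^s-J$ over the closure of $F_A$. As a subset of $\mathbb R^A$, the set $F_A$ is convex with non-empty interior. Fix a ball $D$ in this interior and put

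$$G=(1-\varepsilon^2)x^*+\varepsilon^2D .$$

Then $G$ lies in the interior, so $0<x_i<1$ on $G$ for all $i\in A$. Also $\omega^m(G)\approx1$. Since $\theta$ is Hölder continuous with exponent $1/2$, both $J$ and $J_A^s$ are within $O(\varepsilon)$ of their values at $x^*$ on $G$.

If $u\in R(r,s)$, then $s$ lies on the path from $u$ to every leaf of $A$. So (4) gives

$$Q_u(G)\le Q_s(G)=Q_r(G)-\int_Gf_A\,d\omega^m .$$

If the minimum comes from $B$, construct $x^*$ and $G$ from $F_B$ instead. Every $u\in R(r,s)$ lies on a path from $s$ to a leaf of $B$, and now (4) gives

$$Q_u(G)\ge Q_s(G)=Q_r(G)+\int_Gf_B\,d\omega^m .$$

In either case, put

$$\eta=\tfrac12|Q_r(G)-Q_s(G)|,\qquad\tau=\frac{Q_r(G)+Q_s(G)}{2z_0},\qquad Y=1_G-\tau1_{G_0}.$$

By (8) and (9), $\tau\approx\exp(-J_0/\varepsilon)$ and $\eta\approx\exp(-J_1/\varepsilon)$, where $0\le J_0\le J_1$ and $2J_1-J_0=c$.

Under $P_u$, the mean of $Y$ is $v_u/Z_u$, with $v_u=Q_u(G)-\tau z_0$. The inequalities above show that $v_u$ has one sign for $u=r$ and the opposite sign throughout $R(r,s)$, and that $|v_u|\ge\eta$ for all these roots. As $G$ and $G_0$ are disjoint,

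$$\frac{\mathbb EY^2}{(\mathbb EY)^2}=Z_u\,\frac{v_u+(\tau+\tau^2)z_0}{v_u^2}\le\frac2a\Big(\frac1\eta+\frac{(\tau+\tau^2)z_0}{\eta^2}\Big)\le\varepsilon^{-C}\exp(c/\varepsilon),$$

uniformly in these $u$. By Chebyshev's inequality, the test based on the sign of $\sum_kY(X^k)$ errs with probability at most $\varepsilon^{-C}\exp(c/\varepsilon)/n$. Since $n^*(r,\{s\})\le n^*(r,R(r,s))$, the theorem follows. ∎

### 7.3 Proof of Theorem 5

Write $\Sigma=\Sigma^r$. Under $\mathbb P_y$, put $\xi=(X-ye)/\sqrt\varepsilon$ and $\bar\xi=w^\top\xi$, so that $U=\sqrt\varepsilon\,\Pi\xi$. We have $\xi_i=\int_{[r,i]}\sqrt{X(1-X)}\,dB$, and $\mathbb E_yX_u(1-X_u)\le y(1-y)$ at every point $u$. The Itô isometry and the Burkholder–Davis–Gundy inequality give

$$\mathbb E_y\xi=0,\qquad\mathbb E_y\big(|\xi|^2+|\xi|^4\big)\le Cy(1-y). \tag{11}$$

Realise all the processes with the same Brownian motions. If $\varepsilon\to0$ and $y\to y_0\in(0,1)$, the Itô isometry shows that $\xi$ converges in $L^2$ to a centred Gaussian vector $\xi^0$ with covariance $y_0(1-y_0)\Sigma$.

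By (2), (11) and dominated convergence, $Z_r\to Z$ and

$$\frac1\varepsilon\int_F\psi'(\bar X)UU^\top dQ_r\to W\int_a^{1-a}g\psi'\,dy. \tag{12}$$

The case $\psi'=1$ gives the formula for $\mathbb E\widehat W$.

For the term linear in $U$, write

$$\psi\,1_{(a,1-a)}=\psi_0+\psi(a)1_{(a,1]}-\psi(1-a)1_{[1-a,1]},\qquad\psi_0(x)=\int_0^x\psi'1_{(a,1-a)}\,dy .$$

As $\mathbb E_yU=0$, each of the three functions $\chi$ on the right satisfies $\mathbb E_y[U\chi(\bar X)]=\mathbb E_y[U(\chi(\bar X)-\chi(y))]$.

The function $\psi_0$ is Lipschitz. So $\varepsilon^{-1}\mathbb E_y[U\psi_0(\bar X)]$ is bounded by $Cy(1-y)$, and for $y\ne a,1-a$ it tends to $\psi_0'(y)y(1-y)\Pi\Sigma w$. Its integral against $g\,d\nu$ therefore tends to $\Pi\Sigma w\int_a^{1-a}g\psi'\,dy$.

Now let $\chi$ be the unit step at $b\in\{a,1-a\}$. If $|y-b|>a/2$, then $|\chi(\bar X)-\chi(y)|\le C|\bar X-y|^3$. By (11), these $y$ contribute $O(\varepsilon)$ to $\varepsilon^{-1}\int\mathbb E_y[U\chi(\bar X)]\,g\,d\nu$. For the remaining $y$, substitute $y=b+\sqrt\varepsilon z$. Their contribution is

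$$\int_{|z|\le a/(2\sqrt\varepsilon)}\frac{g(y)}{y(1-y)}\,\mathbb E_y\big[\Pi\xi\,(\chi(\bar X)-\chi(y))\big]\,dz .$$

The integrand is bounded in norm by $C\,\mathbb E_y[|\xi|1\{|\bar\xi|\ge|z|\}]\le C\min(1,|z|^{-3})$. Since $\bar\xi^0=w^\top\xi^0$ has a density, the integral converges to

$$\frac{g(b)}{b(1-b)}\,\mathbb E\Big[\Pi\xi^0\!\int_{\mathbb R}\big(1\{z+\bar\xi^0>0\}-1\{z>0\}\big)dz\Big]=\frac{g(b)}{b(1-b)}\,\mathbb E[\Pi\xi^0\bar\xi^0]=g(b)\,\Pi\Sigma w .$$

Adding the three terms gives

$$\frac1\varepsilon\int_F\psi(\bar X)U\,dQ_r\to\Big(\int_a^{1-a}g\psi'\,dy-\big[g\psi\big]_a^{1-a}\Big)\Pi\Sigma w. \tag{13}$$

Expanding $\Sigma=(\Pi+ew^\top)\Sigma(\Pi+we^\top)$ shows that $V^r-W=\Pi\Sigma we^\top+ew^\top\Sigma\Pi$. So (12) and (13) give the formula for $\mathbb E\widehat V_\psi$.

Finally, a summand of $\widehat V_\psi$ has squared norm at most $C|U|^2$, and a summand of $\widehat W$ has squared norm $|U|^4$. The variance bounds follow from (11) and independence of the SNPs. ∎

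## 8 Auxiliary results

The first two lemmas are standard.

**Lemma 10.** *Let $\mu,\mu'$ be finite measures of mass at least $z>0$, and let $P,P'$ be their normalisations. Then*

$$\mathrm{TV}(P^{\otimes n},P'^{\otimes n})^2\le\frac nz\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2.$$

*Proof.* By the usual Hellinger inequalities, the left side is at most $n\int(\sqrt{dP}-\sqrt{dP'})^2$. Now apply the identity

$$\|u-v\|^2=(\|u\|-\|v\|)^2+\|u\|\|v\|\,\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|^2$$

to the square roots of the densities of $\mu$ and $\mu'$. ∎

In the next two lemmas the root $u$ counts as a vertex. It may have degree one, but is not counted among the leaves. For a function $\phi$ on the vertices, define the energy

$$\mathcal E(\phi)=\frac12\sum_{\text{edges }vv'}\frac{(\phi_v-\phi_{v'})^2}{d(v,v')}.$$

Inserting a free vertex in an edge does not change minimal energies.

**Lemma 11.** *The minimum of $\mathcal E$ over functions with leaf values $\vartheta$ is $\frac12\vartheta^\top W^+\vartheta$. Under the further constraint $\phi_u=0$, it is $\frac12\vartheta^\top(\Sigma^u)^{-1}\vartheta$.*

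*Proof.* Let $z$ be the vector of edge increments of $\phi$, each divided by the square root of the edge length. Then $\mathcal E=|z|^2/2$ and $\vartheta=\phi_ue+Hz$, where $HH^\top=\Sigma^u$. The shortest solution of a solvable system $Kz=b$ has squared norm $b^\top(KK^\top)^+b$. Apply this to $\Pi Hz=\Pi\vartheta$ and to $Hz=\vartheta$. ∎

The next lemma compares drift with the branching diffusion of Feller (1951).

**Lemma 12.** *Let the weights have sum at most one, and let $h\ge\varepsilon\rho(u)+1/N$. For the tree rooted at $u$ and $0<\lambda<2/h$,*

$$\mathbb E_y\exp(\lambda\bar X)\le\exp\Big(\frac{\lambda y}{1-\lambda h/2}\Big).$$

*Moreover, $p_t(y,0)\le\exp(-2y/t)$.*

*Proof.* Put $\Phi_t(\lambda)=\lambda/(1-\lambda t/2)$, so that $\Phi_t\circ\Phi_{t'}=\Phi_{t+t'}$. For real $\lambda<2/t$, the function $f(t,x)=\exp(\Phi_t(\lambda)x)$ satisfies $\partial_tf=\frac12x\,\partial_x^2f\ge\frac12x(1-x)\,\partial_x^2f$. By Itô's formula, the frequency $X(t)$ after drift $t$ satisfies

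$$\mathbb E_y\exp(\lambda X(t))\le\exp(\Phi_t(\lambda)y). \tag{14}$$

Letting $\lambda\to-\infty$ gives the last claim.

For $\lambda>0$, direct maximisation gives

$$\sup_{z\in\mathbb R}\big\{\lambda z^2-2(z-1)^2/t\big\}=\begin{cases}\Phi_t(\lambda),&\lambda t<2,\\ \infty,&\lambda t\ge2.\end{cases} \tag{15}$$

Suppose first that $N=\infty$. For a vertex $v$, let $\Lambda_v$ be the supremum of $\lambda\sum_iw_i\phi_i^2-4\mathcal E(\phi)/\varepsilon$ over functions with $\phi_v=1$, where the sum and the energy are restricted to the subtree below $v$. At a leaf, $\Lambda_i=\lambda w_i$.

At the root, put $z^2=\sum_iw_i(\phi_i-1)^2$ with $z\ge0$. Lemma 11 gives $z^2\le2\rho(u)\mathcal E(\phi)$, and the triangle inequality gives $\sum_iw_i\phi_i^2\le(1+z)^2$. By (15), $\Lambda_u\le\Phi_{\varepsilon\rho(u)}(\lambda)<\infty$.

By homogeneity and (15), we have $\Lambda_v=\sum_{v'}\Phi_{\varepsilon d(v,v')}(\Lambda_{v'})$, summed over the children $v'$ of $v$. Here finiteness of $\Lambda_u$ forces $\varepsilon d(v,v')\Lambda_{v'}<2$ on every edge. Induction from the leaves, using (14) and conditional independence of subtrees, now gives $\mathbb E_y\exp(\lambda w^\top X)\le\exp(\Lambda_uy)$.

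For finite $N$, binomial sampling gives

$$\mathbb E[\exp(\lambda\bar X)\mid X]\le\exp\big(N(\exp(\lambda/N)-1)\,w^\top X\big)\le\exp\big(\Phi_{1/N}(\lambda)\,w^\top X\big),$$

because $\exp(x)-1\le x/(1-x/2)$ for $0\le x<2$. Apply the case $N=\infty$ with $\Phi_{1/N}(\lambda)$ in place of $\lambda$. ∎

Let $p_t(y,z)$ now denote the full transition density with respect to $\omega=\delta_0+\text{Leb}+\delta_1$, and put

$$\Gamma_t(y,z)=\exp\big(-(\theta(y)-\theta(z))^2/(2t)\big).$$

Let $b(y,z)$ equal $1-y$ for $z=0$, $y(1-y)$ for $0<z<1$, and $y$ for $z=1$.

**Lemma 13.** *Uniformly in $y,z\in[0,1]$ and $0<t\le1$,*

$$C^{-1}t^2\,y(1-y)\,\Gamma_t(y,z)\le p_t(y,z)\le Ct^{-7/2}\,b(y,z)\,\Gamma_t(y,z).$$

*Proof.* The cases $y=0,1$ are immediate. The kernel in (3) is $k_t(y,z)=8G^{1,1}_{t/2}(\cos\theta(y),\cos\theta(z))$, where $G^{1,1}$ is the Jacobi heat kernel for the weight $1-x^2$. Theorem 3.1 of Nowak, Sjögren and Szarek (2021) states that $G_t^{1,1}(\cos\alpha,\cos\alpha')$ lies between positive constant multiples of

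$$(t+\alpha\alpha')^{-3/2}\big(t+(\pi-\alpha)(\pi-\alpha')\big)^{-3/2}\,t^{-1/2}\exp\big(-(\alpha-\alpha')^2/(4t)\big),$$

uniformly for $\alpha,\alpha'\in[0,\pi]$ and $0<t\le1$. Thus $C^{-1}\Gamma_t\le k_t\le Ct^{-7/2}\Gamma_t$, which settles the case $0<z<1$.

The martingale property gives $p_t(y,0)=1-y-\int_0^1(1-z)p_t(y,z)\,dz$. Differentiating in $t$, using the forward equation and integrating by parts yields

$$p_t(y,0)=\tfrac12y(1-y)\int_0^t\exp(-v)\,k_v(y,0)\,dv .$$

For the lower bound, keep only $v\in[t/(1+t),t]$. This interval has length at least $t^2/2$, and on it $\Gamma_v\ge\exp(-\pi^2/2)\Gamma_t$.

For the upper bound, if $\theta(y)^2\le t$, use $p_t(y,0)\le1-y$. Otherwise $\Gamma_v(y,0)\le\Gamma_t(y,0)\exp(-(t/v-1)/2)$, and the integral is at most $Ct^{-5/2}\Gamma_t(y,0)$. The case $z=1$ is symmetric. ∎

**Lemma 14.** *Let $g=1$. For any tree and any root $r$, the density $q_r$ of the leaf frequencies with respect to $\omega^m$ satisfies*

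$$q_r(x)\approx\exp\Big(-\frac1\varepsilon\min\{\mathcal E(\phi):\phi_i=\theta(x_i)\text{ for all leaves }i\}\Big),$$

*uniformly in $x\in[0,1]^m\setminus\{0,e\}$.*

*Proof.* The density is the integral of a product of transition densities, one for each edge. The root frequency $y$ is integrated against $\nu$, and the other inner frequencies against $\omega$. If $\phi$ is the angular transform of the vertex frequencies, then the product of the factors $\Gamma$ is $\exp(-\mathcal E(\phi)/\varepsilon)$.

Since $x\ne0,e$, the integrand vanishes unless some child of the root has a frequency other than 0 and some child has a frequency other than 1. In that case, the product of the factors $b$ in Lemma 13 is at most $\min(y,1-y)\le2y(1-y)$. This cancels the singularity of $\nu$. As $\omega$ is finite, the upper bound follows.

For the lower bound, take a minimiser $\phi^*$. By truncation, its values lie in $[0,\pi]$. Restrict each inner angle, including that of the root, to an interval of length $\varepsilon$ that is contained in $[\varepsilon,\pi-\varepsilon]$ and lies within $2\varepsilon$ of its value under $\phi^*$. On this set, $\mathcal E(\phi)\le\mathcal E(\phi^*)+C\varepsilon$, and every inner frequency $z$ has $z(1-z)\ge\varepsilon^2/C$. Each interval of frequencies has length at least $\varepsilon^2/C$. The lower bound in Lemma 13 completes the proof. ∎
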